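\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,natbib}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{proposition}{Proposition}[section]
\title{Contrasting Scoring Rules at Two Ideal Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proper scoring rules all favour the ideal forecast, but they rank departures from it differently. We ask how much of a rule these rankings fix. One ideal leaves the rule undetermined, but two determine it. More precisely, on any convex class of distributions of dimension at least two, a continuous strictly proper rule whose entropy has a continuous non-singular Hessian is determined by its ties at any two ideals, up to scale and offset and among all continuous proper rules. Without differentiability, any three ideals suffice. We also find the exact stability of this conclusion for $m\ge3$ categories, when the rule is smooth, its tie sets contain no segments and the competing rules are uniformly Lipschitz. Agreement to within $\eps$ at $k$ affinely independent ideals leaves a worst-case discrepancy, on interior compact sets, of order $\sqrt{\eps}\log(1/\eps)$ for $2\le k\le m-2$, of order $\sqrt{\eps}$ for $k=m-1$, and of order $\eps$ for $k=m$.
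\end{abstract}

\section{Introduction}
A probabilistic forecast is usually judged by a scoring rule, which is a loss depending on the forecast and the outcome. The rule is {\em proper} if the expected loss is least for the distribution that generates the outcome, and {\em strictly proper} if no other forecast does as well \citep{gr07,wz25}. We call that distribution the {\em ideal}. Real forecasts are seldom ideal, so what matters in practice is how a rule ranks the others. \citet{sav71} pointed out that the grounds for choosing among proper rules have to be sought there.

\citet{mac13} pursued this idea by fixing an ideal $p$ and comparing the forecasts $p+\gamma$ and $p-\gamma$. For binary forecasts, and for a class of density forecasts, he found that the logarithmic rule favours the one with higher entropy, the spherical rule favours the other, and quadratic rules declare a tie. For errors of unequal size he located a point at which the logarithmic rule is indifferent. He concluded that to choose a rule is to choose which departures to favour. This raises a converse question. Suppose that a user begins with preferences over departures. Which preferences can a proper rule express, and at how many ideals must they be stated before the rule is fixed?

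That rankings depend on the rule is well documented \citep{bic07,ms13,ehm16,pat20}, and \citet{brt25} determine the direction of the preference for several common rules within parametric families. \citet{fri83} and \citet{nau85} study rules that rank forecasts by a metric at every ideal. The closest results to ours are uniqueness theorems. \citet{wit23} show that two smooth binary proper rules are equivalent if they rank all forecasts alike at {\em every} ideal. In decision theory, \citet{gs03} recover a utility matrix from rankings indexed by all probability vectors, under a diversity axiom. The characterisation of the logarithmic rule by locality \citep{sam66} can be read as saying that this particular rule is fixed by its ties at all of the degenerate ideals. In each case the number of ideals used is infinite or grows with the number of outcomes.

This paper shows that two ideals are enough, whichever two they are and however large the outcome space (Propositions~\ref{prop:two} and~\ref{prop:general}). The forecasts must form a convex class that is not contained in a line, both rules must be continuous and proper, and one of them must be strictly proper with a continuous non-singular entropy Hessian. A third ideal makes the condition on the Hessian unnecessary. At a single ideal, in contrast, any smooth non-degenerate ranking of categorical forecasts can be arranged (Proposition~\ref{prop:one}). Our second main result is quantitative. For smooth categorical rules whose tie sets contain no segments, Proposition~\ref{prop:rates} gives the exact order to which approximate agreement at $k$ affinely independent ideals determines a Lipschitz competitor, for every $k$.

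Section~\ref{sec:cat} treats categorical forecasts, taking in turn one ideal, two ideals and approximate agreement. Section~\ref{sec:dens} passes to density forecasts and applies the results to the quadratic, logarithmic and spherical rules and the Continuous Ranked Probability Score (CRPS). Section~\ref{sec:disc} discusses the consequences for choosing a rule.

\section{Categorical Forecasts}
\label{sec:cat}
Throughout this section, $\cP$ is a convex set of probability vectors on $m$ categories that is not contained in a line. Thus $m\ge3$. Interiors and derivatives refer to the hyperplane $\sum_jf_j=1$. A scoring rule assigns a finite loss $S(f,j)$ to each $f\in\cP$ and each category $j$. We write $S(f,p)=\sum_jp_jS(f,j)$, so that propriety reads $S(p,p)\le S(f,p)$ for $f,p\in\cP$. The {\em entropy} of the rule is $H(f)=S(f,f)$.

Two rules are {\em equivalent} if $T(f,p)=cS(f,p)+b(p)$ on $\cP\times\cP$ with $c>0$. They {\em agree at} $p$ if $S(\cdot,p)$ and $T(\cdot,p)$ order $\cP$ in the same way. Less is required when we say that $T$ {\em keeps the ties} of $S$ at $p$:
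\[
S(f,p)=S(g,p)\quad\Longrightarrow\quad T(f,p)=T(g,p)\qquad(f,g\in\cP).
\]

A {\em triangle} is the convex hull of three non-collinear members of $\cP$. We use three degrees of regularity.
\begin{itemize}
\item $S$ is {\em continuous} if $S(\cdot,p)$ is continuous on every triangle, for every $p\in\cP$.
\item $S$ is {\em regular} if it is continuous and strictly proper, and the restriction of $H$ to the inside of every triangle is $C^2$ with negative definite Hessian.
\item $S$ is {\em smooth} if it equals
\begin{equation}
S_H(f,p)=H(f)+\langle\nabla H(f),p-f\rangle
\label{eq:savage}
\end{equation}
for a function $H$ that is $C^\infty$, with negative definite Hessian, on a neighbourhood of the closure of $\cP$.
\end{itemize}
Formula~(\ref{eq:savage}) is the representation of \citet{sav71}. It defines a proper rule whenever $H$ is differentiable and concave, and smooth rules are regular. The Brier, spherical and ranked probability scores are smooth on the whole simplex. The logarithmic rule is regular on the open simplex and smooth on any set bounded away from its boundary.

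\subsection{One ideal forecast}
Which rankings can a smooth rule produce at a given ideal $p$? By~(\ref{eq:savage}), the excess score $U(f)=S(f,p)-S(p,p)$ has gradient $-\nabla^2H(f)(f-p)$. Hence
\begin{equation}
U(p)=0,\quad\nabla U(p)=0,\quad\nabla^2U(p)>0,\quad\langle\nabla U(f),f-p\rangle>0\ \ (f\in\cP,\ f\ne p).
\label{eq:star}
\end{equation}
In words, magnifying an error makes it worse. The next proposition shows that propriety imposes nothing further.

\begin{proposition}
\label{prop:one}
Let $\cP$ be compact, let $p$ be an interior point, and let $U$ be $C^\infty$ near $\cP$ and satisfy~(\ref{eq:star}). Then there is a smooth rule $S$ such that $S(\cdot,p)$ is a strictly increasing function of $U$.
\end{proposition}
\begin{proof}
Use the error $\gamma=f-p$ as coordinate. For a $C^\infty$ function $V$ with $V(0)=0$ and $\nabla V(0)=0$, put
\begin{equation}
G_V(\gamma)=\int_0^1\frac{V(t\gamma)}{t^2}\,\ud t.
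\label{eq:G}
\end{equation}
This function is $C^\infty$, and differentiation and integration by parts give
\[
\langle\nabla G_V,\gamma\rangle-G_V=V,\qquad
\nabla^2G_V(\gamma)=\int_0^1\nabla^2V(t\gamma)\,\ud t,\qquad
\nabla^2G_V(\gamma)[\gamma,\gamma]=\langle\nabla V,\gamma\rangle.
\]
By the first identity, the rule~(\ref{eq:savage}) with $H=-G_V$ has $S(\cdot,p)=V$. We must choose $V$, strictly increasing in $U$, so that $\nabla^2G_V>0$ on $\cP$.

Take a closed ball $B\subset\cP$ about $p$ on which $\nabla^2U>0$, and take $0<s_0<\min_{\partial B}U$. For $0<s\le s_0$, the set $\{U\le s\}$ is a convex body inside $B$ whose boundary has positive curvature. Its gauge $\nu_s(\gamma)=\inf\{t>0:\gamma\in t\{U\le s\}\}$ is convex, and at $\gamma\ne0$ the Hessian of $\nu_s$ has kernel spanned by $\gamma$. Let $\chi$ be $C^\infty$ and non-decreasing, equal to $0$ below $s_0/2$ and to $1$ above $s_0$. Since $U(t\gamma)>s$ exactly when $t\nu_s(\gamma)>1$, Fubini's theorem gives
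\[
G_{\chi(U)}(\gamma)=\int\max\{\nu_s(\gamma)-1,0\}\,\chi'(s)\,\ud s.
\]
This function is convex. Outside the interior of $B$ it equals $\int\nu_s\chi'(s)\,\ud s-1$, so its Hessian there vanishes only in the direction of $\gamma$. In that direction $\nabla^2G_U$ is positive, by~(\ref{eq:star}). By compactness, $G_U+AG_{\chi(U)}$ has positive definite Hessian outside the interior of $B$ once $A$ is large. On $B$ this holds for every $A\ge0$, because $\nabla^2G_U>0$ there. Take $V=U+A\chi(U)$.
\end{proof}

For instance, on a compact set of positive forecasts a strictly proper rule can rank by Hellinger distance from $p$, or by reverse Kullback--Leibler divergence. Familiar rules can also agree at one ideal. When $p$ is uniform, the expected Brier and spherical scores are both increasing functions of $\|f\|_2$.

\subsection{Two ideal forecasts}
Can the ranking at a second ideal be chosen as freely? To answer this we use coordinates adapted to both ideals. They come from the homogeneous form of the entropy \citep{mcc56,hb71}. Given non-collinear $p_1,p_2,r\in\cP$, the inside of their triangle consists of the forecasts
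\begin{equation}
f(x,y)=\frac{r+xp_1+yp_2}{1+x+y},\qquad(x,y)\in Q=(0,\infty)^2.
\label{eq:chart}
\end{equation}
Put $u=S(f,p_1)$, $v=S(f,p_2)$ and $\Phi=(1+x+y)H(f)$. If $S$ is proper, then
\begin{equation}
\Phi(x,y)=\min_{g\in\cP}\{S(g,r)+xS(g,p_1)+yS(g,p_2)\},
\label{eq:min}
\end{equation}
and the minimum is attained at $g=f(x,y)$. So $\Phi$ is concave with supergradient $(u,v)$.

We record three consequences. If $S$ is strictly proper, the minimiser is unique. Then $(x,y)\mapsto(u,v)$ is injective, $u$ is strictly decreasing in $x$, and $v$ is strictly decreasing in $y$. If $S$ is continuous, then $\nabla\Phi=(u,v)$. Indeed, a supergradient or subgradient that varies continuously is a gradient, as one sees by writing its defining inequality at both of two nearby points. If $S$ is regular, the Hessian of $\Phi$ has entries
\begin{equation}
(1+x+y)^{-1}\,\nabla^2H(f)[p_i-f,p_j-f],\qquad i,j=1,2,
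\label{eq:hess}
\end{equation}
and is negative definite.

The same reasoning applies in one variable to $f_x=(f+xq)/(1+x)$, where $f,q\in\cP$ and $x\ge0$. For a proper rule, $S(f_x,q)$ is non-increasing in $x$, and it is strictly decreasing if the rule is strictly proper and $f\ne q$. Moreover,
\begin{equation}
(1+x)S(f_x,f_x)=S(f_x,f)+xS(f_x,q)=S(f,f)+\int_0^xS(f_s,q)\,\ud s.
\label{eq:ray}
\end{equation}
This identity is linear in the rule, so it holds for differences of proper rules too.

\begin{proposition}
\label{prop:cone}
Let $R=T-cS$, where $S$ and $T$ are continuous and proper, and let $f,p,q\in\cP$.
(a) If $R(\cdot,p)$ is constant on the segment from $f$ to $p$, then $R(f,f)=R(p,f)$.
(b) If $R(g,g)=R(p,g)$ for all $g$ in an initial piece of the segment from $f$ to $q$, then $R(f,q)=R(p,q)$.
\end{proposition}
\begin{proof}
For (a), apply~(\ref{eq:ray}) to $R$ with $q=p$. It gives $R(f_x,f)=R(f,f)$, and we let $x\to\infty$. For (b), the left side of~(\ref{eq:ray}) equals $R(p,f)+xR(p,q)$ for small $x$, and we differentiate at $x=0$.
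\end{proof}

The link between the two ideals is the symmetry $u_y=v_x$. Moving a forecast towards $p_2$ affects its score under $p_1$ exactly as moving it towards $p_1$ affects its score under $p_2$. If another proper rule has scores $h_1(u)$ and $h_2(v)$, then formally $h_1'(u)u_y=h_2'(v)v_x$. Where $u_y\ne0$, a function of $u$ must therefore equal a function of $v$, and both are constant. The next proposition makes this rigorous and quantitative without differentiating the second rule. Its proof borrows the device of freezing coefficients from the theory of differential equations.

\begin{proposition}
\label{prop:local}
Let $S$ be regular, and let $f_0=f(x_0,y_0)$ be a point of~(\ref{eq:chart}) at which $u_y\ne0$. There are constants $\rho,C>0$ with the following property. Suppose that $T$ is proper, $\eps\ge0$, and
\begin{equation}
S(f,p_i)=S(g,p_i)\ \Longrightarrow\ |T(f,p_i)-T(g,p_i)|\le\eps\qquad(f,g\in\cP,\ i=1,2).
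\label{eq:ties}
\end{equation}
Then there are numbers $c\ge0$, $b_1$ and $b_2$ such that, for $i=1,2$ and $f\in\cP$,
\[
|S(f,p_i)-S(f_0,p_i)|\le\rho\ \Longrightarrow\ |T(f,p_i)-cS(f,p_i)-b_i|\le C\eps.
\]
\end{proposition}
\begin{proof}
Subtract constants so that $u=v=0$ at $f_0$. By the inverse function theorem, $(x,y)$ is a $C^1$ function of $(u,v)\in[-\rho,\rho]^2$ for small $\rho$. Its Jacobian is $(\nabla^2\Phi)^{-1}$, so at the origin $x_v=y_u=\mu$ for some $\mu\ne0$. Let $\bar x$ and $\bar y$ be the linear approximations to $x$ and $y$ at the origin. Let $\eta$ be the largest absolute value on the square of a first partial derivative of $x-\bar x$ or $y-\bar y$. We fix $\rho$ so small that $16\eta\le|\mu|/2$, that $u$ takes all values in $[-\rho,\rho]$ on the line $y=y_0$, and that $v$ does so on the line $x=x_0$.

For $|t|\le\rho$, let $h_1(t)$ be the value of $T(\cdot,p_1)$ at the point of the first line where $u=t$. Let $h_2(t)$ be the value of $T(\cdot,p_2)$ at the point of the second line where $v=t$. Both functions are non-decreasing, hence bounded and measurable. Choose $c\ge0$, $b_1$ and $b_2$ so that the residuals $e_i(t)=h_i(t)-ct-b_i$ satisfy
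\[
e_1(-\rho)=e_1(\rho)=e_2(-\rho)=0,
\]
and put $N=\max_i\sup|e_i|$.

Let $\Psi$ be the concave function~(\ref{eq:min}) formed from $T$. It is locally Lipschitz. Along a $C^1$ arc its derivative, wherever it exists, is the inner product of the velocity with any supergradient. By~(\ref{eq:ties}), the supergradient $(T(f,p_1),T(f,p_2))$ is within $\eps$ of $(h_1(u),h_2(v))$ in each coordinate. Now take a rectangle $[-\rho,s]\times[-\rho,t]$ in the square. Its perimeter is at most $8\rho$, and the increments of $\Psi$, $\Phi$, $x$ and $y$ around it are zero. Since $\ud\Phi=u\,\ud x+v\,\ud y$, we obtain
\[
\left|\oint e_1(u)\,\ud x+e_2(v)\,\ud y\right|\le C_1\rho\eps,
\]
where $C_1$ depends only on a bound for the Jacobian. Replacing $x,y$ by $\bar x,\bar y$ changes the integral by at most $16\rho\eta N$. The new integral can be evaluated, because $\oint e_1(u)\,\ud u=\oint e_2(v)\,\ud v=0$. The result is
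\[
|\mu|\,\bigl|(t+\rho)e_1(s)-(s+\rho)e_2(t)\bigr|\le\rho E,\qquad E=C_1\eps+16\eta N.
\]
Taking $s=\rho$ gives $|\mu e_2(t)|\le E/2$ for all $t$. Taking $t=\rho$ then gives $|\mu e_1(s)|\le E$ for all $s$. Hence $|\mu|N\le C_1\eps+|\mu|N/2$, that is, $N\le2C_1\eps/|\mu|$. Every forecast in the statement is tied with a point on one of the two lines, so~(\ref{eq:ties}) finishes the proof.
\end{proof}

We can now state the first main result.

\begin{proposition}
\label{prop:two}
Let $S$ be continuous and strictly proper, and let $T$ be continuous and proper. Suppose that either
\begin{itemize}
\item[(a)] $S$ is regular and $T$ keeps its ties at two distinct ideals $p_1,p_2\in\cP$, or
\item[(b)] $T$ keeps the ties of $S$ at three distinct ideals $p_1,p_2,p_3\in\cP$.
\end{itemize}
Then there are $c\ge0$ and an affine function $b$ such that $T(f,p)=cS(f,p)+b(p)$ for all $f,p\in\cP$. If $T$ is strictly proper, the rules are equivalent.
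\end{proposition}
\begin{proof}
By hypothesis, $T(\cdot,p_i)=h_i(S(\cdot,p_i))$ for some functions $h_i$. We first show, in each case, that $h_1$ is affine on the interval
\[
I=\bigl(S(p_1,p_1),\,S(p_2,p_1)\bigr).
\]
We then spread this conclusion over $\cP$.

{\em Case (a).} Take any $r$ off the line through $p_1$ and $p_2$, and let $t\in I$. By continuity, $u(x_0,y_0)=t$ at some point of $Q$. Suppose that $u_y=0$ throughout the level set $\{u=t\}$. Since $u_x<0$, that set is locally a graph $x=\xi(y)$, with $\xi'=-u_y/u_x=0$. Therefore $\{y>0:u(x_0,y)=t\}$ is open as well as closed, and so equals $(0,\infty)$. Letting $y\to\infty$ gives $t=S(p_2,p_1)$, a contradiction. Thus Proposition~\ref{prop:local} applies, with $\eps=0$, at some point of the level set. Hence $h_1$ is affine near each $t\in I$, and so on $I$.

{\em Case (b).} Replacing $T$ by $S+T$, we may suppose it strictly proper. If the ideals are collinear, label them so that $p_3=\lambda p_1+(1-\lambda)p_2$ with $0<\lambda<1$, and take any $r$ off their line. Otherwise take $r=p_3$. By invariance of domain, $(u,v)$ maps $Q$ homeomorphically onto an open set $O$. We may therefore write $S(f,p_3)=w(u,v)$.

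In the collinear case, $\nabla w=(\lambda,1-\lambda)$. In the other case, (\ref{eq:min}) says that $-(x,y)$ is a subgradient of $w$. It varies continuously, so $\nabla w=-(x,y)$. The same construction for $T$ gives a $C^1$ function $\tilde w$, and
\[
h_3(w(u,v))=\tilde w(h_1(u),h_2(v))\qquad\text{on }O.
\]
At corresponding points, $w$ and $\tilde w$ have the same gradient, and both of its components are non-zero.

Looking along coordinate lines in $Q$ shows that $h_1$ and $h_2$ are continuous and increasing on the intervals $u(Q)$ and $v(Q)$. In any open rectangle contained in $O$, we can thus fix a value of $v$ at which $h_2$ is differentiable. For each $u$ in the rectangle, varying $v$ in the displayed equation shows that $h_3'(w(u,v))$ exists and equals $h_2'(v)$. Varying $u$ then shows that $h_1'(u)$ exists and has the same value. Hence $h_1$ is locally affine on $u(Q)$, which is an interval containing $I$. (Passing differentiability from one unknown function to another is a standard step for functional equations; see \citealp{acz66}.)

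{\em Spreading the conclusion.} Let $c$ be the slope of $h_1$ on $I$, and put $R=T-cS$. Take an arbitrary $r\in\cP$ off the line through $p_1$ and $p_2$. Regard $u=S(\cdot,p_1)$ and $v=S(\cdot,p_2)$ as functions on the closed triangle $\Delta$ with these three vertices. Let
\[
B_1=\{f\in\Delta:u\le u^*\},\qquad B_2=\{f\in\Delta:v\le v^*\}
\]
be the largest sublevel sets on which $R(\cdot,p_1)$ and $R(\cdot,p_2)$, respectively, are constant. They exist by continuity, since $S(\cdot,p_i)$ strictly decreases along segments leading to $p_i$. For the same reason, $B_i$ is star-shaped about $p_i$. What we have proved about $h_1$, together with continuity, gives $p_2\in B_1$.

Proposition~\ref{prop:cone}(a) gives $R(g,g)=R(p_1,g)$ on $B_1$. Part (b) then gives $R(f,p_2)=R(p_1,p_2)$ wherever $u(f)<u^*$, and by continuity on all of $B_1$. The set $B_1$ is connected and contains $p_2$, so $v(B_1)$ is an interval starting at $\min v$. As $R(\cdot,p_2)$ is a function of $v$, it is constant on $\{v\le\max_{B_1}v\}$. Therefore $B_1\subset B_2$. In particular $p_1\in B_2$, and the same argument with the roles exchanged gives $B_1=B_2$.

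Suppose that $B_1\ne\Delta$. Then $\min u<u^*<\max u$, so $u=u^*$ at some point of $Q$. Since $u$ is continuous and strictly decreasing in $x$, there is such a point for every nearby value of $y$. Each of these points lies on the boundary of $B_1=B_2$ inside the triangle, and so also has $v=v^*$. This contradicts the injectivity of $(u,v)$. Hence $B_1=\Delta$, and $R(r,p_1)=R(p_1,p_1)$.

By continuity, the last equality extends to forecasts $r$ on the line through $p_1$ and $p_2$. So $R(\cdot,p_1)$ is constant on $\cP$, and the two parts of Proposition~\ref{prop:cone} give $R(f,p)=R(p_1,p)$ for all $f$ and $p$. This is the required formula. For the original rule $T$, propriety forces $c\ge0$, and strict propriety forces $c>0$.
\end{proof}

It follows that the uniform distribution is the only ideal at which the Brier and spherical rules agree. Its exceptional role has a simple explanation. Call a rule {\em symmetric} if its score is unchanged when the categories of the forecast and the outcome are relabelled together.

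\begin{proposition}
\label{prop:sym}
Let $\cP$ be closed under relabelling. Two symmetric, continuous, strictly proper rules that agree at a single non-uniform ideal are equivalent.
\end{proposition}
\begin{proof}
They agree at every relabelling of that ideal, and there are at least $m\ge3$ distinct ones. Apply Proposition~\ref{prop:two}(b).
\end{proof}

Binary forecasts behave differently. If a binary rule has $H''(t)=-2-\cos(2\pi nt)$, its excess score is $\int_p^f(t-p)\{2+\cos(2\pi nt)\}\,\ud t$. This is an increasing function of $|f-p|$ whenever $2np$ is an integer. The rule therefore agrees with the Brier score at $2n+1$ ideals without being equivalent to it.

Continuity of $T$ cannot be dropped either. Let $\cP$ be open, and take a vector $a\ne0$ orthogonal to $p_1$ and $p_2$. Adding $-a_j\,\mathrm{sign}\langle a,f\rangle$ to a regular rule $S(f,j)$ gives an inequivalent strictly proper rule with the same expected scores at both ideals.

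\subsection{Approximate agreement}
Preferences are never stated exactly. If two rules nearly agree at a few ideals, how far apart can they be?

Let $\cP$ be open, let $S$ be smooth, and let $K\subset\cP$ be compact and convex. Let $p_1,\ldots,p_k$ be affinely independent interior points of $K$. We assume that no $S(\cdot,p_i)$ is constant on a segment of positive length. This holds for the Brier, logarithmic and ranked probability scores, whose expectations are strictly convex in $f$. It holds for the spherical rule because $\|f\|_2$ is not affine on any segment of the simplex.

Fix a number $M$ larger than the Lipschitz constants of the functions $S(\cdot,j)$. Let $\mathcal{T}_M$ be the class of proper rules $T$ on $\cP$ for which each $T(\cdot,j)$ is $M$-Lipschitz. Define
\begin{align*}
L_T(p)&=\sup\{T(f,p)-T(g,p):f,g\in\cP,\ S(f,p)\le S(g,p)\},\\
d(T)&=\inf_{c\ge0,\ b\in\mathbb{R}^m}\ \sup_{f\in K,\ j}|T(f,j)-cS(f,j)-b_j|.
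\end{align*}
Thus $L_T(p)$ is the most that a user of $T$ can lose at the ideal $p$ by letting $S$ choose between two forecasts. For forecasts in $K$, the corresponding loss at any ideal whatever is at most $2d(T)$. The quantity of interest is the worst case,
\[
\omega(\eps)=\sup\{d(T):T\in\mathcal{T}_M,\ L_T(p_i)\le\eps\text{ for }i=1,\ldots,k\}.
\]

\begin{proposition}
\label{prop:rates}
Under the assumptions of this subsection, as $\eps\to0$,
\[
\omega(\eps)\asymp
\begin{cases}
1,&k=1,\\
\sqrt{\eps}\,\log(1/\eps),&2\le k\le m-2,\\
\sqrt{\eps},&k=m-1,\\
\eps,&k=m.
\end{cases}
\]
Here $\asymp$ denotes upper and lower bounds with positive constants that depend only on $S$, $\cP$, $K$, $M$ and the ideals.
\end{proposition}

In terms of order, the second ideal does all the work until there are almost as many ideals as categories.\medskip

\begin{proof}[Proof of the upper bounds]
For $k=1$, take $c=0$ and use the Lipschitz bound. Now let $k\ge2$, and choose a compact convex $K'\subset\cP$ with $K$ in its interior. The letter $C$ denotes constants of the kind allowed in the statement. We first show that, for some $c\ge0$, each $(T-cS)(\cdot,p_i)$ has oscillation at most $C\eps$ on $K'$.

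Consider $p_1$ and $p_2$, for which~(\ref{eq:ties}) holds. Put $q_1=(3p_1+p_2)/4$, $q_2=(p_1+3p_2)/4$ and
\[
I_i=\bigl[S(q_i,p_i),\ \max_{K'}S(\cdot,p_i)\bigr].
\]
For $t\in I_1$, the set $\{S(\cdot,p_1)=t\}$ is a non-empty hypersurface of positive dimension, transverse to the rays from $p_1$. It therefore contains a point off the line through $p_1$ and $p_2$. As $\cP$ is open, that point lies in some chart~(\ref{eq:chart}). If $u_y$ vanished along the level curve there, the curve would contain a segment, which we have excluded. So Proposition~\ref{prop:local} applies at some point of level $t$.

Cover $I_1$ by finitely many of the resulting open intervals. Where two of them overlap, the two affine approximations to $T(\cdot,p_1)$ differ by at most $C\eps$ on an interval of fixed length. Their coefficients therefore differ by at most $C\eps$. Hence a single affine function of $S(\cdot,p_1)$, with slope $c_1\ge0$, approximates $T(\cdot,p_1)$ to within $C\eps$ on all levels in $I_1$. In the same way we obtain a slope $c_2$ on $I_2$.

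By~(\ref{eq:hess}), $u_y\ne0$ at points off the line that are close to $(p_1+p_2)/2$. The two levels of such a point are interior to $I_1$ and $I_2$. Proposition~\ref{prop:local} supplies a common slope there, so $|c_1-c_2|\le C\eps$. Put $c=c_1$ and $R=T-cS$.

The levels below $I_1$ remain. Each is attained by $f_x=(p_1+xp_2)/(1+x)$ for some $0\le x\le1/3$, and~(\ref{eq:ray}) gives
\[
R(f_x,p_1)-R(p_1,p_1)=\int_0^x\{R(f_s,p_2)-R(f_x,p_2)\}\,\ud s.
\]
The right side is at most $C\eps$ in size, because $S(f_s,p_2)\in I_2$. With~(\ref{eq:ties}), this proves the oscillation bound for $p_1$, and the bound for $p_2$ is symmetric. Repeat the argument for each pair $p_1,p_i$. The slopes obtained differ by at most $C\eps$, since all of them satisfy the bound at $p_1$. So one slope $c$ serves for every $i$. Comparing the forecasts $p_1$ and $p_2$, and using the Lipschitz bound on $T$, shows also that $c\le C$.

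Subtract $R(p_1,j)$ from $R(f,j)$. We then have
\begin{equation}
|R(f,p_i)|\le C\eps\qquad(f\in K',\ i=1,\ldots,k).
\label{eq:small}
\end{equation}
If $k=m$, the ideals form a basis of $\mathbb{R}^m$, and $d(T)\le C\eps$ follows.

For the other cases, use the coordinate $\gamma=f-p_1$ and put $\psi(\gamma)=R(f,f)$. A continuous proper rule supplies a continuous supergradient of its entropy, so $R=S_\psi$ in the notation of~(\ref{eq:savage}). The gradient of $\psi$ is $C$-Lipschitz, and both $\psi$ and $\nabla\psi$ vanish at the origin. It suffices to bound $\nabla\psi$ on $K$. The derivative of $\psi(t\gamma)/t$ in $t$ is $-R(p_1+t\gamma,p_1)/t^2$, so~(\ref{eq:small}) yields
\begin{equation}
|\psi(\gamma)-\psi(t\gamma)/t|\le C\eps/t\qquad\text{on }K',\quad0<t\le1.
\label{eq:homog}
\end{equation}
Thus $\psi(\gamma)-2\psi(\gamma/2)$ is bounded by $C\eps$ on $K'$ and has a $C$-Lipschitz gradient. Taylor's formula with a step of length $\sqrt\eps$, as in Landau's inequality, gives
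\[
|\nabla\psi(\gamma)-\nabla\psi(\gamma/2)|\le C\sqrt\eps\qquad\text{on }K.
\]
Summing over $n$ successive halvings gives $|\nabla\psi|\le Cn\sqrt\eps+C2^{-n}$. With $n=\lceil\log_2(1/\eps)\rceil$, this is at most $C\sqrt\eps\log(1/\eps)$.

For $k=m-1$, take orthonormal coordinates $\gamma=(\gamma',z)$ in which the ideals span the hyperplane $z=0$. By~(\ref{eq:small}),
\[
|\nabla_{\gamma'}\psi|\le C\eps,\qquad|\psi-z\psi_z|\le C\eps\qquad\text{on }K'.
\]
At a point of $K'$ with $|z|\ge\sqrt\eps$, put $t=\sqrt\eps/|z|$. Then $|\psi(t\gamma)|\le|\psi(0,tz)|+C\eps\le C\eps$. So~(\ref{eq:homog}) gives $|\psi(\gamma)|\le C\sqrt\eps\,|z|$, and hence $|\psi_z|\le C\sqrt\eps$. Every point of $K$ is within $\sqrt\eps$ of such a point, and $\nabla\psi$ is $C$-Lipschitz. Therefore $|\nabla\psi|\le C\sqrt\eps$ on $K$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
We use the rules $T=S+\kappa S_\psi$, where the Hessian of $\psi$ is bounded on $\cP$ uniformly in $\eps$. For a small fixed $\kappa>0$, the function $H+\kappa\psi$ is concave and $T\in\mathcal{T}_M$.

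For $k=1$, let $D=S(\cdot,p_1)-S(p_1,p_1)$ and take $\psi=-G_{D^2}$, as in~(\ref{eq:G}). Up to a constant, $T(\cdot,p_1)=D+\kappa D^2$. This is increasing in $D$ but not affine, so $L_T(p_1)=0$ and $d(T)>0$.

For $k\ge2$, the function $\psi$ will depend only on coordinates that vanish at $p_1$ and $p_2$. Then $S_\psi(p_1,\cdot)=S_\psi(p_2,\cdot)$, whereas $S(p_1,\cdot)\ne S(p_2,\cdot)$. If $|T-cS-b|\le\tau$ on $K$, a comparison of these two forecasts gives $|1-c|\le C\tau$. Each $S_\psi(\cdot,j)$ then has oscillation at most $C\tau$ on $K$. Hence
\begin{equation}
d(T)\ge C^{-1}\sup_{f,g\in K}|\nabla\psi(f)-\nabla\psi(g)|.
\label{eq:lower}
\end{equation}
Also $L_T(p_i)\le2\kappa\sup_{\cP}|S_\psi(\cdot,p_i)|$. We may reduce $\kappa$, so it is enough to arrange that $|S_\psi(\cdot,p_i)|\le C\eps$ while $\nabla\psi$ varies by the claimed amount.

For $k=m$, take $\psi=\eps z^2$, where $z$ is a coordinate vanishing at $p_1$ and $p_2$.

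For $k=m-1$, let $z$ vanish at all the ideals and take $\psi=\sqrt{\eps(z^2+\eps)}$. Then $0\le\psi''\le1$, and $S_\psi(f,p_i)=\psi-z\psi'$ lies in $[0,\eps]$. The derivative $\psi'$ is zero at $z=0$ and is asymptotic to $\sqrt\eps$ at any fixed $z>0$.

For $2\le k\le m-2$, there are two orthonormal coordinates that vanish at all the ideals. Let $(\varrho,\theta)$ be polar coordinates in their plane, and let $K$ contain the ball of radius $\varrho_0$ about $p_1$. Put $\delta=\sqrt\eps$, and let $n$ be the largest integer with $2^{n+1}\delta\le\varrho_0$. Choose a $C^\infty$ function $\beta$ that is $0$ below $1$ and $1$ above $2$. We use a lacunary sum of Weierstrass type,
\[
\psi=\sum_{N\in\{2,4,\ldots,2^n\}}a_N(\varrho)\sin(N\theta),\qquad
a_N(\varrho)=\frac{\delta\varrho}{N}\,\beta\Bigl(\frac{\varrho}{N\delta}\Bigr).
\]
In the polar frame, the Hessian of the term with frequency $N$ has entries bounded by
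\[
|a_N''|,\qquad N|a_N'/\varrho-a_N/\varrho^2|,\qquad|a_N'/\varrho-N^2a_N/\varrho^2|.
\]
Each is at most $CN\delta/\varrho$ and vanishes unless $N\delta\le\varrho$. Summing a geometric series shows that $\nabla^2\psi$ is bounded uniformly in $\eps$. Next,
\[
S_\psi(f,p_i)=\psi-\varrho\psi_\varrho=-\sum_N\frac{\varrho^2}{N^2}\,\beta'\Bigl(\frac{\varrho}{N\delta}\Bigr)\sin(N\theta).
\]
A term is non-zero only if $N\delta<\varrho<2N\delta$. There is at most one such term, and its size is at most $C\delta^2=C\eps$. Finally, $\nabla\psi=0$ at $p_1$, while at $\varrho=\varrho_0$ and $\theta=0$ the angular component of $\nabla\psi$ is $n\delta$. Since $n\asymp\log(1/\eps)$, inequality~(\ref{eq:lower}) completes the proof.
\end{proof}

The hypothesis on $L_T$ can be checked by finitely many pairwise comparisons, with no numerical scores.

\begin{proposition}
\label{prop:net}
In the same setting, let $F\subset\cP$ be a finite set that comes within $\eps$ of every point of $\cP$. Suppose that $T\in\mathcal{T}_M$, and that $S(f,p_i)<S(g,p_i)$ implies $T(f,p_i)\le T(g,p_i)$ for all $f,g\in F$ and all $i$. Then $L_T(p_i)\le C\eps$, so $d(T)$ obeys the upper bounds of Proposition~\ref{prop:rates}.
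\end{proposition}
\begin{proof}
Let $p=p_i$ and $\sigma=\{S(\cdot,p)-S(p,p)\}^{1/2}$. Since $\nabla(\sigma^2)=-\nabla^2H(f)(f-p)$, the function $\sigma$ is Lipschitz and its derivative along rays from $p$ is bounded away from zero. Suppose that $\sigma(f)\le\sigma(g)$, and let $A$ be a large constant. If $|f-p|\le A\eps$, then $T(f,p)-T(g,p)\le T(f,p)-T(p,p)\le MA\eps$. Otherwise, move $f$ a distance $A\eps$ towards $p$, and replace both forecasts by nearest points $f',g'\in F$. For large $A$ we have $\sigma(f')<\sigma(g')$, so $T(f',p)\le T(g',p)$. Hence $T(f,p)-T(g,p)\le M(A+2)\eps$.
\end{proof}

\section{Density Forecasts}
\label{sec:dens}
One might expect a continuous outcome to require infinitely many ideals. We now show that the number is unchanged. Let $\cP$ be a convex class of probability distributions on any measurable space, not contained in a line. We consider rules for which $S(f,X)$ is integrable when $X$ has distribution $p$, for all $f,p\in\cP$, and we write $S(f,p)$ for its expectation. Continuity and regularity were defined through triangles, so they keep their meaning.

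\subsection{General scoring rules}
\begin{proposition}
\label{prop:general}
Proposition~\ref{prop:two} holds for every such class $\cP$. In particular, let $S$ and $T$ be continuous, strictly proper and inequivalent. Then for every ideal $p\in\cP$, with at most two exceptions, there are $f,g\in\cP$ such that
\[
S(f,p)<S(g,p)\qquad\text{and}\qquad T(f,p)>T(g,p).
\]
If either rule is regular, there is at most one exception.
\end{proposition}
\begin{proof}
Equations~(\ref{eq:chart})--(\ref{eq:ray}) and the proofs of Propositions~\ref{prop:cone}--\ref{prop:two} take place on segments and triangles. They use the fact that $S(f,p)$ is finite and affine in $p$, and they never refer to individual categories. They therefore apply as written.

If one of the rules is regular, call it $S$. Outside the stated number of exceptions, $T$ breaks a tie of $S$ at $p$, say $S(f,p)=S(g,p)$ and $T(f,p)>T(g,p)$. Here $f\ne p$, because $T$ is proper. Moving $f$ slightly towards $p$ lowers $S(f,p)$ strictly and preserves the inequality for $T$.
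\end{proof}

This has a direct meaning for estimation. Given independent observations from a non-exceptional $p$, the minimum score estimates in the two-member model $\{f,g\}$ settle almost surely on different members under the two rules.

One exception can occur, as it can for categories. For a fixed square integrable density $p$, the rule with entropy $-\|f-p\|_2^2-\|f-p\|_2^4$ has expected score $\|f-p\|_2^2+3\|f-p\|_2^4$ at $p$. It agrees there with the quadratic rule.

\subsection{Translation invariant scoring rules}
Most rules for outcomes in $\mathbb{R}^d$ are unchanged when the forecast and the outcome are shifted together. Among such rules there are no exceptional ideals.

\begin{proposition}
\label{prop:shift}
Let $\cP$ be closed under translations of $\mathbb{R}^d$. Two translation invariant, continuous, strictly proper rules that agree at a single ideal are equivalent.
\end{proposition}
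\begin{proof}
They agree at all translates of the ideal, and the translates of a probability distribution are distinct. Apply Proposition~\ref{prop:general}.
\end{proof}

Let us check the hypotheses for the four rules contrasted by \citet{mac13}, taking $\cP$ to be the finite mixtures of normal densities on the line. All four are finite, translation invariant and strictly proper there. Let $\gamma\ne0$ be a direction in a triangle and put $\Gamma(x)=\int_{-\infty}^x\gamma$. The second derivatives of the quadratic, logarithmic, spherical and CRPS entropies in this direction are, respectively,
\[
-2\|\gamma\|_2^2,\qquad-\int\frac{\gamma^2}{f},\qquad
-\frac{\|f\|_2^2\|\gamma\|_2^2-\langle f,\gamma\rangle^2}{\|f\|_2^3},\qquad-2\|\Gamma\|_2^2.
\]
All are negative and continuous inside the triangle. For the spherical rule, note that $\gamma$ integrates to zero and so is not a multiple of $f$. For the logarithmic rule, $|\gamma|/f$ is bounded locally uniformly inside the triangle, which justifies the differentiation. Its continuity on the closed triangle with vertices $f_1,f_2,f_3$ follows by dominated convergence, since $|\log f|\le\sum_i|\log f_i|$. Continuity of the other three rules is immediate from their formulae. So all four rules are regular.

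Stretching forecast and ideal by a factor $s$ multiplies the four excess scores by $s^{-1}$, $1$, $s^{-1/2}$ and $s$. No two of the rules are therefore equivalent, and each pair disagrees at every ideal in $\cP$. Moreover, each is characterised up to equivalence, among the translation invariant continuous strictly proper rules on $\cP$, by how it ranks forecasts of a standard normal outcome.

\section{Discussion and Conclusions}
\label{sec:disc}
We asked how far preferences over departures from the ideal determine a scoring rule. At one ideal, a user of categorical forecasts may adopt any smooth ranking that satisfies~(\ref{eq:star}), and some strictly proper rule will express it. Once the ties of a regular rule are specified at two ideals, no other continuous proper rule can match them, apart from changes of scale and offset. This holds for three or more categories and for densities. It fails for binary forecasts, so experience with the binary case overstates the freedom available.

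The results give a precise form to the advice of \citet{sav71} and \citet{mac13}. A user can choose among regular rules by considering two situations, such as a dry season and a wet one, and saying which imperfect forecasts are equally bad in each. At most one rule, up to equivalence, fits the answers, and it settles the rankings in all other situations. If the rule is required to be symmetric or translation invariant, one situation is enough, provided in the symmetric case that its ideal is not uniform. The same fact limits what can be designed. A continuous strictly proper rule cannot rank like the logarithmic rule at two ideals and differently at a third.

The comparisons must go beyond errors that differ only in sign, since the quadratic rule and the CRPS tie all such pairs. Propositions~\ref{prop:rates} and~\ref{prop:net} show what is gained from comparisons of limited accuracy. Their constants depend on the rule, the number of categories and the position of the ideals, and we have not tried to optimise them. We have also not settled whether two ideals suffice when both rules are merely continuous. In that generality our proof uses three.

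\end{document}
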